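\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\dist}{\operatorname{dist}}
\def\Real{\mathbb{R}}
\def\e{\epsilon}
\def\a{\alpha}
\def\G{\mathrm{G}}
\def\cQ{\mathcal{Q}}
\def\cO{\mathcal{O}}

\title{\LARGE\bf Projection complexity of monotone stochastic variational\\ inequalities sampled near the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Smoothing extragradient schemes sample a bounded monotone mapping on a neighborhood of the feasible set, and they reach an expected gap of order $1/\sqrt{k}$ with $k$ projections. We determine how far this rate can be improved. Let the set and the mapping be bounded by one, let the set be given by a projection oracle, and let samples be available within distance $\rho$ of it. We allow any number of samples that is independent of the dimension. We show that, up to logarithmic factors, the best worst-case gap in high dimension is
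\[
\min\left\{\frac1{\sqrt k},\ \frac1k+\frac1{\rho^3k^4}\right\}.
\]
Thus $1/\sqrt k$ is optimal until $\rho$ reaches about $k^{-7/6}$, and $1/k$ is optimal once $\rho$ reaches about $1/k$. The lower bound holds for randomized methods, even without noise. The upper bound is attained by an anchored splitting method that uses polynomially many samples and no smoothness. For intermediate $\rho$, monotone problems require polynomially more projections than convex minimization problems.
\end{abstract}

\section{Introduction}\label{sec:intro}
Variational inequalities (VIs) give a common description of convex optimization, saddle-point and Nash equilibrium problems. For a compact convex set $X\subset\Real^n$ and a monotone mapping $F$, the problem VI$(X,F)$ asks for a point $x^*\in X$ with
\begin{equation}\label{eq:vi}
F(x^*)^T(x-x^*)\ge0\qquad\hbox{for all }x\in X.
\end{equation}
In the stochastic setting, $F(x)=\EXP{\Phi(x,\xi)}$ is observed only through samples $\Phi(x,\xi)$. When $F$ is bounded and possibly discontinuous, the stochastic mirror-prox method \cite{JNT} reduces the expected gap function to $\cO(1/\sqrt k)$ in $k$ iterations. Yousefian, Nedi\'c and Shanbhag \cite{YNS} obtained this rate with diminishing stepsizes, by combining weighted averaging with randomized smoothing. Their scheme samples at perturbed iterates, so they assume that $F$ is monotone, bounded and observable on an \emph{enlargement} of $X$.

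Each iteration in \cite{YNS} uses two samples and two projections. As a function of the number of samples, the rate is optimal \cite{NY}. We ask whether it is optimal as a function of the number of projections, which are often the expensive operation, and how the answer depends on the width of the enlargement.

For convex minimization, sampling outside $X$ is known to save projections. Randomized smoothing reaches accuracy $\e$ with $\cO(n^{1/4}/\e)$ projections \cite{DBW}. Thekumparampil et al.\ \cite{TJNO} reduced this to $\cO(1/\e)$ by sampling in a ball that contains $X$, and they asked for a lower bound. These methods accelerate a smoothed objective function, which a VI does not have. Mirror-prox sliding \cite{LO} can skip evaluations of a smooth penalty for $X$ when $F$ is Lipschitz, but its guarantees do not keep the sample points near $X$. For bounded monotone mappings observable only on a thin neighborhood of $X$, we know of no published dimension-free bound better than $\cO(1/\e^2)$ projections.

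Normalize $X$ and $F$ to be bounded by one, and suppose that samples can be drawn within distance $\rho$ of $X$. Among methods whose number of samples is bounded independently of $n$, we show that the number of projections needed for expected gap $\e$ in high dimension is
\begin{equation}\label{eq:psi}
\psi(\e,\rho)\triangleq\min\left\{\frac1{\e^2},\ \frac1\e+\frac1{\e^{1/4}\rho^{3/4}}\right\},
\end{equation}
up to powers of $\ln(1/\e)$. The terms $\e^{-2}$ and $\e^{-1}$ are familiar. The new part is the term $\e^{-1/4}\rho^{-3/4}$, which governs the range $\e^{7/3}\le\rho\le\e$. Our contributions are the following.

\noindent(1) \textit{A lower bound for every width:} We construct continuous monotone mappings on which every randomized method needs $\psi(\e,\rho)$ projections, up to a factor $\cO(\sqrt{\ln(1/\e)})$. In particular, if the smoothing perturbations have norm at most $k^{-7/6}\ln^{-2/3}(4k)$, then no choice of stepsizes, averaging weights or dimension-free batch sizes improves the rate of \cite{YNS}.

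\noindent(2) \textit{A matching method:} We give a method that never samples farther than $\rho$ from $X$ and uses $\cO(\psi(\e,\rho)\ln^3(2/\e))$ projections. For an enlargement of fixed width, as assumed in \cite{YNS}, this improves the rate per projection from $1/\sqrt k$ to nearly $1/k$. The number of samples is polynomial and dimension-free, but it is larger than in \cite{YNS}.

\noindent(3) \textit{A separation from convex minimization:} Bounded monotone VIs and Lipschitz convex minimization both have sample complexity of order $\e^{-2}$, but their projection complexities differ. At $\rho=\e^{7/3}$, a known smoothing argument solves convex problems with $\cO(\e^{-5/3})$ projections, whereas monotone problems need nearly $\e^{-2}$.

Section~\ref{sec:lower} states the model and proves the lower bound. Section~\ref{sec:upper} develops the method and its analysis. Section~\ref{sec:conc} lists what remains open.

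\textbf{Notation:} We write $x^Ty$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The Euclidean projection on $X$ is $\Pi_X$, and $X^\rho\triangleq\{x\mid\dist(x,X)\le\rho\}$. The symbols $c_0,c_1,\ldots$ and the constants in $\cO(\cdot)$ are positive and absolute. Auxiliary symbols are local to each section.

\section{A Lower Bound on the Gap Function}\label{sec:lower}
We work under the assumptions of \cite{YNS}, with a Euclidean neighborhood in place of their cubic one. A cube of side $s$ contains the ball of radius $s/2$ and lies in the ball of radius $\sqrt n\,s/2$.

\begin{assumption}\label{as:1}
(a) The set $X\subset\Real^n$ is closed and convex, $0\in X$, and $\|x\|\le1$ on $X$. (b) The mapping $F$ is monotone on $X^\rho$, where $\rho\ge0$, and $\|F(x)\|\le1$ there.
\end{assumption}
\begin{assumption}\label{as:2}
A sample request at $x\in X^\rho$ returns $\Phi(x,\xi)$ for a fresh independent $\xi$. Here $\Phi$ is measurable, $\EXP{\Phi(x,\xi)}=F(x)$ and $\EXP{\|\Phi(x,\xi)-F(x)\|^2}\le\nu^2$. A request at $x\notin X^\rho$ returns the word ``out''.
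\end{assumption}
General bounds $\|x\|\le M$ and $\|F(x)\|\le C$ reduce to this case on replacing $\e,\rho,\nu$ by $\e/(CM)$, $\rho/M$, $\nu/C$.

\begin{definition}[Gap function and projection complexity]
The gap function is $\G(x)\triangleq\sup_{y\in X}F(y)^T(x-y)$. A \emph{$(k,N)$-method} is a measurable randomized algorithm that knows $n,\rho,\nu$ and outputs a point $\hat x\in X$. It learns about $X$ and $F$ only through at most $k$ evaluations of $\Pi_X$ and at most $N$ sample requests, made adaptively at arbitrary points of $\Real^n$. We let $P(\e,\rho)$ be the least $k$ for which there is an $N$ such that, in every dimension, some $(k,N)$-method has $\EXP{\G(\hat x)}\le\e$ on all problems satisfying Assumptions~\ref{as:1} and~\ref{as:2}.
\end{definition}
The function $\G$ is $1$-Lipschitz on $\Real^n$, and $0\le\G\le2$ on $X$. An output in $X^\rho$, such as an average of perturbed iterates, can therefore be made feasible with one more projection and a change of at most $\rho$ in the gap.

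The hard problem is a chain of hidden directions $u_1,v_1,u_2,v_2,\ldots$. Only a projection leads from $u_t$ to $v_t$, and only a sample leads from $v_t$ to $u_{t+1}$. Sharing a chain between oracles, and hiding it by a random rotation, are standard techniques \cite{AS,WS}. The plain chain of length $m$ has norm of order $\sqrt m$, and after normalization it gives only the bound $1/k$. To reduce its norm, we switch off all links except those near the leading end. We do so with a smooth function of a tail norm, a device also used in \cite{ACDFSW}. The switching destroys monotonicity, and the main step is to restore it on $X^\rho$ at a small cost.

Fix $m=2^\ell\ge4$ and $R\in[1,\sqrt m]$, and set
\begin{equation}\label{eq:par}
\tau\triangleq\Big(\frac{\ell^2R^2}{m}\Big)^{1/3},\qquad
r\triangleq\frac{R^{1/3}}{1000\,m^{7/6}\ell^{2/3}},\qquad
\theta\triangleq\frac r{4m}.
\end{equation}
We treat two cases together:
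\begin{itemize}
\item \emph{Cut-off chain:} $\rho\le r$ and $\chi(s)\triangleq\max\{1-s,0\}^3$.
\item \emph{Plain chain:} $\rho$ is arbitrary, $R=\sqrt m$ and $\chi\equiv1$.
\end{itemize}
Let $(w_1,\ldots,w_{2m})=(u_1,v_1,\ldots,u_m,v_m)$ be orthonormal in $\Real^n$. Put $a_t(x)\triangleq u_t^Tx$ and $b_t(x)\triangleq v_t^Tx$, and define
\[
X_i\triangleq\{x\mid\|x\|\le1,\ |a_t(x)-b_t(x)|\le2\theta\hbox{ for all }t\le i\},\qquad X\triangleq X_m.
\]
Define $\zeta(x)\in\Real^m$ by $\zeta_1=0$ and $\zeta_t=a_{t-1}-b_{t-1}$ for $t\ge2$. Then
\begin{equation}\label{eq:zeta}
\|\zeta(x)\|\le2\theta\sqrt m\ \hbox{ on }X,\qquad
\|\zeta(x)\|\le2\theta\sqrt m+\sqrt2\,r\le2r\ \hbox{ on }X^r.
\end{equation}

The mapping is defined through an auxiliary VI on the polytope
\[
\cQ\triangleq\{q\in\Real^m\mid1=q_1\ge q_2\ge\cdots\ge q_m\ge0\}.
\]
The $(m+1)$st coordinate of any vector in $\Real^m$ is read as zero. For $q\in\cQ$, the numbers $p_t\triangleq q_t-q_{t+1}$ form a probability vector. Let
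\[
S_t(q)\triangleq\frac1{R^2}\sum_{i\ge t}q_i^2,\qquad y_t(q)\triangleq q_t\,\chi(S_t(q)),\qquad
h(q)\triangleq\sum_{t=1}^mp_tu_t+\sum_{t=2}^my_t(q)(u_{t-1}-v_{t-1}).
\]
The set $W(q)\triangleq\{t\mid S_t(q)<1\}$ is a final segment of $\{1,\ldots,m\}$, so
\begin{equation}\label{eq:window}
\sum_{t\in W(q)}q_t^2\le R^2.
\end{equation}
In both cases it follows that $\|y(q)\|\le R$ and $\|h(q)\|\le1+\sqrt2R\le3R$.

To compensate for the curvature of $y$, we introduce a linear map $L$ and a mapping $A$ on $\Real^m$:
\begin{equation}\label{eq:A}
(Lq)_t\triangleq\sum_{0\le j<\ell,\ \,2^j\mid t-1}(q_t-q_{t+2^j}),\qquad
A_t(q)\triangleq2\theta+100\,r\left(\frac{2\ell R}{\tau^2}(Lq)_t+\frac{\min\{q_t,\tau\}}R\right).
\end{equation}
Finally, let
\[
H(q,x)\triangleq h(q)^Tx=\sum_tp_ta_t(x)+y(q)^T\zeta(x),
\]
and consider the problem of finding $q\in\cQ$ such that
\begin{equation}\label{eq:aux}
\big(\nabla_qH(q,x)+A(q)\big)^T(q'-q)\ge0\qquad\hbox{for all }q'\in\cQ.
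\end{equation}
A solution $q(x)$ exists because $\cQ$ is compact and convex and the data are continuous \cite{FP}. We define
\[
F(x)\triangleq-\frac{h(q(x))}{3R},\qquad\Phi(x,\xi)\triangleq F(x).
\]

\begin{lemma}[Properties of $L$]\label{lem:L}
(a) For $q\in\cQ$, we have $(Lq)_t\ge0$ for all $t$ and $\sum_t(Lq)_t=\ell$. (b) If $\Delta\in\Real^m$ and $\Delta_1=0$, then $\|\Delta\|_\infty^2\le2\ell\,\Delta^TL\Delta$.
\end{lemma}
\begin{proof}
(a) The terms in \eqref{eq:A} are nonnegative, and for each $j$ their sum over $t$ telescopes to $q_1-q_{m+1}=1$.

(b) We use $2a(a-b)=(a-b)^2+a^2-b^2$ and $\Delta_1=\Delta_{m+1}=0$ to obtain
\[
2\Delta^TL\Delta=\sum_{j=0}^{\ell-1}\ \sum_{t\le m,\ 2^j\mid t-1}(\Delta_t-\Delta_{t+2^j})^2.
\]
By the binary expansion of $i-1$, the number $\Delta_1-\Delta_i$ is a sum of at most $\ell$ of these differences, each with a different $j$. The Cauchy--Schwarz inequality completes the proof.
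\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
For $x\in X^\rho$, problem \eqref{eq:aux} has a unique solution. The mapping $F$ is continuous on $X^\rho$ and satisfies Assumption~\ref{as:1}(b).
\end{lemma}
\begin{proof}
Let $q$ and $q'$ solve \eqref{eq:aux} at points $x$ and $x'$ of $X^\rho$, respectively. Put $\Delta=q'-q$ and $q^s=q+s\Delta$, and let dots denote derivatives with respect to $s\in[0,1]$. Since $\chi$ is twice continuously differentiable, Taylor's formula and \eqref{eq:aux} give
\begin{align*}
H(q',x)-H(q,x)&\ge-A(q)^T\Delta+\int_0^1(1-s)\,\ddot y^T\zeta(x)\,ds,\\
H(q,x')-H(q',x')&\ge A(q')^T\Delta+\int_0^1s\,\ddot y^T\zeta(x')\,ds.
\end{align*}
Let $\Gamma\triangleq(A(q')-A(q))^T\Delta$. Adding the two relations yields
\begin{equation}\label{eq:m1}
(h(q')-h(q))^T(x-x')\ge\Gamma-2r\int_0^1\|\ddot y\|\,ds.
\end{equation}
Here we used \eqref{eq:zeta} for the cut-off chain, and $\ddot y=0$ for the plain chain.

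We now bound $\ddot y$ for the cut-off chain. We have
\[
\ddot y_t=2\Delta_t\,\chi'(S_t)\dot S_t+q_t^s\big(\chi''(S_t)\dot S_t^2+\chi'(S_t)\ddot S_t\big),
\]
which vanishes for $t\notin W(q^s)$. Let $d^2\triangleq\sum_{t\in W(q^s)}\Delta_t^2$. For $t\in W(q^s)$, relation \eqref{eq:window} gives $|\dot S_t|\le2d/R$, and we also have $0\le\ddot S_t\le2d^2/R^2$. Since $|\chi'|\le3$ and $|\chi''|\le6$ on $[0,\infty)$,
\[
\|\ddot y\|\le\frac{12d^2}R+R\cdot\frac{24d^2+6d^2}{R^2}=\frac{42d^2}R.
\]
By \eqref{eq:window}, at most $R^2/\tau^2$ indices $t\in W(q^s)$ have $q_t^s\ge\tau$. Hence
\[
d^2\le\frac{R^2}{\tau^2}\|\Delta\|_\infty^2+\sum_t\Delta_t^2\,\mathbf 1\{q_t^s<\tau\}.
\]
The integral of $\Delta_t^2\mathbf 1\{q_t^s<\tau\}$ over $s\in[0,1]$ equals $\Delta_t(\min\{q_t',\tau\}-\min\{q_t,\tau\})$. Therefore, Lemma~\ref{lem:L}(b) and the definition of $A$ imply that $2r\int_0^1\|\ddot y\|\,ds\le0.84\,\Gamma$.

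For both chains, \eqref{eq:m1} and Lemma~\ref{lem:L}(b) now give
\[
(h(q')-h(q))^T(x-x')\ge0.16\,\Gamma\ge\frac{16rR}{\tau^2}\|\Delta\|_\infty^2.
\]
Taking $x=x'$ proves uniqueness. The left side equals $3R\,(F(x)-F(x'))^T(x-x')$, so $F$ is monotone. Since $h$ is Lipschitz on $\cQ$, the same inequality shows that $q(\cdot)$ and $F$ are continuous. The bound $\|F\|\le1$ follows from $\|h\|\le3R$.
\end{proof}

The next lemma shows that $A$ is too small to move the solution away from the far end of the chain.

\begin{lemma}[Gap before the end of the chain]\label{lem:gap}
If $\hat x\in X$ and $|a_t(\hat x)|\le\theta$ for all $t>m/2$, then $\G(\hat x)\ge1/(18R\sqrt m)$.
\end{lemma}
\begin{proof}
Let $\delta\triangleq1/(3\sqrt m)$. By \eqref{eq:par},
\[
\frac{\ell^2R}{\tau^2}=\frac{m\tau}R=\frac1{1000\,r\sqrt m}\ge1.
\]
Together with Lemma~\ref{lem:L}(a), this gives, for all $q\in\cQ$,
\begin{equation}\label{eq:sumA}
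A_t(q)\ge2\theta\ \hbox{ for all }t,\qquad\sum_tA_t(q)\le\frac r2+\frac{300}{1000\sqrt m}<\delta.
\end{equation}
Consider the point
\[
x^\circ\triangleq2\delta\sum_{t\le m/2}(u_t+v_t)+\delta\sum_{t>m/2}(u_t+v_t).
\]
It has $\|x^\circ\|^2=5/9$ and $a_t=b_t$ for all $t$, so $x^\circ\in X$ and $\zeta(x^\circ)=0$. Let $q=q(x^\circ)$, and suppose that $p_i>0$ for some $i\le m/2$. Adding $p_i$ to each of $q_{i+1},\ldots,q_m$ gives a point $q'\in\cQ$. For this point, the left side of \eqref{eq:aux} is
\[
p_i\Big(a_m(x^\circ)-a_i(x^\circ)+\sum_{t>i}A_t(q)\Big)=p_i\Big(-\delta+\sum_{t>i}A_t(q)\Big)<0,
\]
a contradiction. Thus $p$ is supported on $t>m/2$, and $h(q)^Tx^\circ=\delta$. By \eqref{eq:zeta},
\[
h(q)^T\hat x\le\theta+2\theta R\sqrt m\le3\theta m\le\delta/2.
\]
It follows that $\G(\hat x)\ge F(x^\circ)^T(\hat x-x^\circ)\ge\delta/(6R)$.
\end{proof}

Let $\vartheta\triangleq\theta/(1+\rho)$, and let $x^{\perp j}$ be the component of $x$ orthogonal to $w_1,\ldots,w_j$. We call $x$ \emph{$j$-blind} if $|w_l^Tx|\le\vartheta\|x^{\perp j}\|$ for all $l>j$.

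\begin{lemma}[One link per projection]\label{lem:chain}
Let $1\le i<m$.\\
(a) There is a measurable function $F_i$ of $x\in\Real^n$ and $w_1,\ldots,w_{2i-1}$ alone such that $F(x)=F_i(x)$ for every $(2i-1)$-blind $x\in X^\rho$.\\
(b) If $z\in\Real^n$ is $2i$-blind, then $\Pi_X(z)=\Pi_{X_i}(z)$.
\end{lemma}
\begin{proof}
(a) On the face $\cQ_i\triangleq\{q\in\cQ\mid q_{i+1}=0\}$, the vector $h(q)$ involves only $w_1,\ldots,w_{2i-1}$. The same is therefore true of problem \eqref{eq:aux} with $\cQ_i$ in place of $\cQ$. Let $q$ be the lexicographically smallest solution of this restricted problem, and put $F_i(x)\triangleq-h(q)/(3R)$.

Let $x\in X^\rho$ be $(2i-1)$-blind. Since $\|x\|\le1+\rho$, we have $|a_t(x)|\le\theta$ and $|b_{t-1}(x)|\le\theta$ for $t>i$. For such $t$, we have $q_t=S_t(q)=0$, so $\partial y/\partial q_t$ is the $t$th unit vector. Consequently,
\[
\frac{\partial H}{\partial q_t}(q,x)+A_t(q)=a_t(x)-b_{t-1}(x)+A_t(q)\ge0\qquad\hbox{for all }t>i,
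\]
by \eqref{eq:sumA}. Every point of $\cQ$ is the sum of a point of $\cQ_i$ and a nonnegative vector supported on $t>i$. Hence $q$ solves \eqref{eq:aux}, and $q=q(x)$ by uniqueness.

(b) Let $x=\Pi_{X_i}(z)$. The origin is strictly feasible for $X_i$, so the optimality conditions give $z-x=sx+\sum_{t\le i}s_t(u_t-v_t)$ with $s\ge0$. Thus $x^{\perp2i}=z^{\perp2i}/(1+s)$, and $x$ is $2i$-blind. Since $\|x\|\le1$, we get $|a_t(x)-b_t(x)|\le2\theta$ for $t>i$. Therefore $x\in X$. As $X\subseteq X_i$, this proves that $x=\Pi_X(z)$.
\end{proof}

\begin{theorem}[Lower bound on the expected gap]\label{thm:lower}
Let $k\ge1$, $N\ge0$, $\rho\ge0$ and $n\ge c_0(1+\rho)^2k^5(N+1)$. For every $(k,N)$-method, there is a problem satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with continuous $F$ and noiseless samples, on which
\[
\EXP{\G(\hat x)}\ge c_1\max\left\{\frac1k,\ \min\left\{\frac1{\sqrt k},\ \frac1{\rho^3k^4\ln^2(4k)}\right\}\right\}.
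\]
\end{theorem}
\begin{proof}
Let $m$ be the power of two with $2k<m\le4k$. Take either chain, and draw the frame $(w_1,\ldots,w_{2m})$ uniformly at random. Fix the random seed of the method. Round $i$ consists of the sample requests made after exactly $i-1$ projections, followed by the $i$th projection or by the output. There are at most $k+1\le m/2$ rounds.

The replies ``out'' may depend on hidden vectors, so we enumerate them. For each $\sigma\in\{0,1\}^N$, simulate the method as follows. The $l$th sample request is answered by ``out'' if $\sigma_l=0$, and by $F_i$ otherwise, where $i$ is the current round. The $i$th projection is answered by $\Pi_{X_i}$. On transcripts that come from no problem, we extend the method arbitrarily within its budgets.

Every point produced in round $i$ of a simulation is a function of $w_1,\ldots,w_{2i-1}$. Given $w_1,\ldots,w_j$, each later $w_l$ is uniform on the unit sphere of a subspace of dimension at least $n-2m$. By concentration on the sphere \cite{Ball}, a point determined by $w_1,\ldots,w_j$ fails to be $j$-blind with probability at most $4m\exp(-(n-2m)\vartheta^2/2)$.

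Let $\mathcal E$ be the event that, in every round $i$ of every simulation, the sample points and the output are $(2i-1)$-blind and the projected point is $2i$-blind. This involves at most $2^N(k+1)(N+1)$ points. Since $\vartheta^{-2}=\cO((1+\rho)^2m^{13/3}\ell^{4/3})$, the event $\mathcal E$ has probability at least $1/2$ when $c_0$ is large enough.

On $\mathcal E$, let $\sigma$ record which requests of the true run lie in $X^\rho$. By Lemma~\ref{lem:chain} and induction, the true run coincides with the simulation for $\sigma$. Its output then satisfies the hypothesis of Lemma~\ref{lem:gap}. We average over the seed and the frame and use $\G\ge0$. It follows that some frame gives
\[
\EXP{\G(\hat x)}\ge\frac1{36R\sqrt m}.
\]

For the plain chain, this bound is $1/(36m)$. Next let $R_0\triangleq\max\{1,10^9\rho^3m^{7/2}\ell^2\}$. If $R_0\le\sqrt m$, then $R=R_0$ gives $\rho\le r$, and the cut-off chain yields the bound
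\[
\frac1{36R_0\sqrt m}=\frac1{36}\min\left\{\frac1{\sqrt m},\ \frac1{10^9\rho^3m^4\ell^2}\right\}.
\]
If $R_0>\sqrt m$, this quantity is less than $1/(36m)$, so the plain chain already attains it. Taking the better of the two chains proves the theorem.
\end{proof}

\section{An Anchored Splitting Method}\label{sec:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\rho>0$, and let $\e\in(0,1]$. We set
\begin{equation}\label{eq:par2}
\eta\triangleq\frac{\min\{\rho,\e\}}{21},\qquad K\triangleq\left\lceil\sqrt{\e/\eta}\right\rceil,\qquad S\triangleq1+\left\lceil\log_2\frac{36}\e\right\rceil,\qquad D(x)\triangleq\frac{x-\Pi_X(x)}\eta.
\end{equation}
Note that $K\ge5$, $K\eta\le1/2$ and $3KS\eta^2\le1$. The penalty mapping $D$ is monotone and $1/\eta$-Lipschitz. For $w\in X$, we have $D(z)^T(z-w)\ge0$, and hence
\begin{equation}\label{eq:acute}
\max\{\|D(z)\|,\ \a\|z-w\|\}\le\|D(z)+\a(z-w)\|\qquad\hbox{for all }z\in\Real^n,\ \a\ge0.
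\end{equation}

We use three facts from \cite{BC}. First, every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. Applied to $F^{-1}$, this gives a set-valued maximal monotone extension $\bar F$ of $F$ with values in the unit ball. Second, adding a continuous monotone mapping defined on $\Real^n$ preserves maximality, so $B\triangleq\bar F+D$ is maximal monotone. Third, the resolvent $J=(I+\lambda T)^{-1}$ of a maximal monotone $T$ is defined everywhere, and both $J$ and $2J-I$ are nonexpansive. The extension $\bar F$ is used only in the analysis.

The method tracks the following anchored proximal sequence: $x_{-1}=x_0=0$ and
\begin{equation}\label{eq:outer}
0\in B(x_{t+1})+\mu_t\big(x_{t+1}+K(x_{t+1}-x_t)\big),\qquad\mu_t\triangleq2^{-\lfloor t/(3K)\rfloor},\qquad0\le t<3KS.
\end{equation}
There are $S$ stages of $3K$ steps, with $\mu_t$ constant in each stage. The last value of $\mu_t$ lies in $(\e/72,\e/36]$.

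Anchoring goes back to Halpern \cite{Hal}. Anchored proximal iterations underlie the recent optimal higher-order methods for smooth VIs \cite{ZCPLYZ,JY}, and we take from that work the idea of making the proximal steps cheap on average. Our task is to carry out these steps without leaving $X^\rho$. We first show that extrapolation predicts $x_{t+1}$ well. We then show that the number of projections needed to correct a prediction grows linearly with its error.

\begin{lemma}[The proximal sequence]\label{lem:outer}
Let $v_t\triangleq x_t-x_{t-1}$. Then:\\
(a) $\dist(x_t,X)\le2\eta$ and $\|v_t\|\le4/K$ for all $t$;\\
(b) $\sum_{t=0}^{3KS-1}\|v_{t+1}-v_t\|\le12S/\sqrt K$;\\
(c) $\G(x_{3KS})\le\e/4$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:acute} with $z=x_{t+1}$, $\a=\mu_t(K+1)$ and $w=\frac K{K+1}\Pi_X(x_t)\in X$. In view of \eqref{eq:outer}, this gives $\|D(x_{t+1})\|\le1+K\dist(x_t,X)$. Since $K\eta\le1/2$, induction yields $\dist(x_t,X)\le2\eta$. In particular, $\|x_t\|\le2$.

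Let $b_0\triangleq F(0)$ and $b_{t+1}\triangleq-\mu_t(x_{t+1}+Kv_{t+1})$, so that $b_t\in B(x_t)$. Define $\bar v_t$ by $b_t=-\mu_t(x_t+K\bar v_t)$. Then $b_{t+1}-b_t=-\mu_t(v_{t+1}+K(v_{t+1}-\bar v_t))$, and the inequality $(b_{t+1}-b_t)^Tv_{t+1}\ge0$ becomes
\begin{equation}\label{eq:energy}
\Big(1+\frac2K\Big)\|v_{t+1}\|^2+\|v_{t+1}-\bar v_t\|^2\le\|\bar v_t\|^2.
\end{equation}
We have $K\|\bar v_0\|\le1$. At the first step of each later stage, $K\bar v_t=x_t+2Kv_t$. At all other steps, $\bar v_t=v_t$.

Suppose that a stage starts with $K\|\bar v_t\|\le4$. By \eqref{eq:energy}, all its steps have length at most $4/K$. Since $(1+2/K)^{3K/2}\ge3^{3/2}>4$, its last step has length at most $1/K$. The next stage therefore starts with $K\|\bar v_t\|\le2+2=4$. This proves (a).

Summing \eqref{eq:energy} over a stage gives $\sum\|v_{t+1}-\bar v_t\|^2\le16/K^2$. The first step of the stage contributes at most $5/K$ to the sum in (b). By the Cauchy--Schwarz inequality, the other steps contribute at most $4\sqrt{3K}/K\le7/\sqrt K$. This proves (b).

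For $t=3KS$, we have $\|b_t\|\le3\mu_{t-1}\le\e/12$. If $y\in X$, then $F(y)\in B(y)$. Hence $F(y)^T(x_t-y)\le b_t^T(x_t-y)\le3\|b_t\|$, which proves (c).
\end{proof}

Samples are used only in the following routine, which is the classical stochastic approximation scheme for a strongly monotone problem (cf.\ \cite{NJLS}).

\begin{lemma}[Sampling a resolvent]\label{lem:sa}
Let $\lambda\in(0,1]$ and $c\in\Real^n$. Suppose that $x^\star=(I+\lambda\bar F)^{-1}(c)$ lies in a known ball $Y\subseteq X^\rho$ of radius at most one. Then $l$ samples at points of $Y$, and no evaluation of $\Pi_X$, give a point whose mean-squared distance to $x^\star$ is at most $2(16+\nu^2)/l$.
\end{lemma}
\begin{proof}
Start from any $y_1\in Y$, and let
\[
y_{j+1}=\Pi_Y\Big[y_j-\frac1j\big(y_j-c+\lambda\Phi(y_j,\xi_j)\big)\Big].
\]
Write $c=x^\star+\lambda f^\star$ with $f^\star\in\bar F(x^\star)$. The vector in parentheses has conditional mean $y_j-x^\star+\lambda(F(y_j)-f^\star)$, and its second moment is at most $V\triangleq16+\nu^2$. By monotonicity, $d_j\triangleq\EXP{\|y_j-x^\star\|^2}$ satisfies $d_{j+1}\le(1-2/j)d_j+V/j^2$. Thus $d_2\le V$, and induction gives $d_j\le2V/j$ for all $j\ge2$.
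\end{proof}

We now consider one proximal step. Fix a prediction $w\in X$ and a vector $g$ with $\|g\|\le8$. For $\a\in[\eta,1/\eta]$, put $D_\a(z)\triangleq D(z)+\a(z-w)$, and let $z_\a$ be the unique solution of
\begin{equation}\label{eq:sub}
0\in\bar F(z)+g+D_\a(z).
\end{equation}
We solve \eqref{eq:sub} by Peaceman--Rachford splitting \cite{LM}. The stepsize is chosen from the initial residual, and this keeps every iterate near $X$. The contraction factor that appears below is a special case of a result in \cite{GB}.

\begin{lemma}[Splitting inside $X^\rho$]\label{lem:pr}
Let $\a\in[\eta,1/\eta]$ and $E\in(0,9]$ be given. Suppose that $\|f^\circ+g+D_\a(z^\circ)\|\le E$ for some $z^\circ$ and some $f^\circ\in\bar F(z^\circ)$, and that a point $\tilde z$ with $\|\tilde z-z^\circ\|\le\eta^3$ is known. Then a point within $\eta^3$ of $z_\a$ can be computed with $Q+2$ projections and $Q$ approximate resolvents of $\bar F$, each with error at most $\eta^3/(4Q)$, where
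\[
Q=\cO\left(\Big(\frac E{\a\eta}+\frac1{\sqrt{\a\eta}}\Big)\ln\frac1\eta\right).
\]
Each of these resolvents satisfies the hypotheses of Lemma~\ref{lem:sa}, provided that the earlier ones met the error bound.
\end{lemma}
\begin{proof}
Let $\lambda\triangleq\min\{\eta/E,\sqrt{\eta/(2\a)}\}$. Then $\lambda\le1$, $\lambda^2\a\le\eta/2$ and $\lambda^2\a^2\le1/2$. Define
\[
J_1\triangleq(I+\lambda D_\a)^{-1},\qquad J_2(c)\triangleq(I+\lambda\bar F)^{-1}(c-\lambda g),\qquad U\triangleq(2J_2-I)\circ(2J_1-I).
\]
One projection evaluates $J_1$. Indeed, substitution shows that
\[
J_1(s)=\omega c+(1-\omega)\Pi_X(c),\qquad\hbox{where }\ c=\frac{s+\lambda\a w}{1+\lambda\a},\quad\omega=\frac{\eta(1+\lambda\a)}{\eta(1+\lambda\a)+\lambda}.
\]
It follows that
\[
2J_1(s)-s=(\omega-\lambda\a)c+(1-\omega)(2\Pi_X(c)-c)+\lambda\a w.
\]
The inequality $\omega\ge\lambda\a$ is equivalent to $\eta(1-\lambda^2\a^2)\ge\lambda^2\a$, which holds. Since $2\Pi_X-I$ is nonexpansive, $U$ is a contraction with factor at most $1-\lambda\a$. Its fixed point is $s^\star=z_\a+\lambda D_\a(z_\a)$, and $J_1(s^\star)=z_\a$.

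Let $Q\triangleq\lceil(\lambda\a)^{-1}\ln(6/(\lambda\a\eta^2))\rceil$. This has the stated order, because $(\lambda\a)^{-1}\le9/\eta^2$. Starting from $s_0=\tilde z+\lambda D_\a(\tilde z)$, we compute, for $0\le i<Q$,
\[
z^i=J_1(s_i),\qquad y^i\approx J_2(2z^i-s_i),\qquad s_{i+1}=s_i+2(y^i-z^i),
\]
and we return $J_1(s_Q)$. The error bound for $y^i$ gives $\|s_{i+1}-U(s_i)\|\le\eta^3/(2Q)$.

To locate the iterates, we compare them with the exact sequence $s_0^\circ=z^\circ+\lambda D_\a(z^\circ)$, $s_{i+1}^\circ=U(s_i^\circ)$. We have $J_1(s_0^\circ)=z^\circ=J_2(z^\circ+\lambda(f^\circ+g))$. Since $J_2$ is nonexpansive,
\[
\|U(s_0^\circ)-s_0^\circ\|=2\|J_2(z^\circ-\lambda D_\a(z^\circ))-z^\circ\|\le2\lambda E.
\]
As $U$ is a contraction, it follows that
\begin{equation}\label{eq:res}
\|U(s_i^\circ)-s_i^\circ\|\le2\lambda E\le2\eta\qquad\hbox{for all }i.
\end{equation}
For $z=J_1(s_i^\circ)$, we can write $U(s_i^\circ)-s_i^\circ=-2\lambda(f+g+D_\a(z))$ with $f$ in the range of $\bar F$. Thus $\|D_\a(z)\|\le E+9\le18$, and \eqref{eq:acute} gives $\dist(z,X)\le18\eta$.

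The computed sequence satisfies $\|s_i-s_i^\circ\|\le(2+1/\eta)\eta^3+\eta^3/2\le\eta$. Therefore,
\begin{equation}\label{eq:safe}
\dist(z^i,X)\le19\eta,\qquad\|J_2(2z^i-s_i)-z^i\|=\tfrac12\|U(s_i)-s_i\|\le2\eta.
\end{equation}
The ball of radius $2\eta$ about $z^i$ thus contains the required resolvent and lies in $X^{21\eta}\subseteq X^\rho$.

Finally, \eqref{eq:res} gives $\|s_0-s^\star\|\le\eta+2\eta/(\lambda\a)\le3\eta/(\lambda\a)$. Hence
\[
\|J_1(s_Q)-z_\a\|\le\|s_Q-s^\star\|\le(1-\lambda\a)^Q\frac{3\eta}{\lambda\a}+\frac{\eta^3}2\le\eta^3.\qedhere
\]
\end{proof}

Since $F$ may be discontinuous, an accurate prediction can still have a residual of order one. Continuation in $\a$ removes this difficulty.

\begin{proposition}[Cost of correcting a prediction]\label{prop:correct}
Let $w\in X$, $\|g\|\le8$ and $\a\in[\eta,1/\eta]$. If all approximate resolvents meet the error bounds of Lemma~\ref{lem:pr}, then a point within $\eta^3$ of $z_\a$ can be computed with
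\[
\cO\left(\Big(\frac{\|z_\a-w\|}\eta+\frac1{\sqrt{\a\eta}}\Big)\ln^2\frac1\eta\right)
\]
projections, without knowledge of $\|z_\a-w\|$.
\end{proposition}
\begin{proof}
Write $d_\beta\triangleq\|z_\beta-w\|$. By \eqref{eq:acute}, $\beta d_\beta\le9$. For $\beta>\a$, monotonicity of $B$ gives
\[
0\ge\big(\beta(z_\beta-w)-\a(z_\a-w)\big)^T(z_\beta-z_\a)\ge(\beta d_\beta-\a d_\a)(d_\beta-d_\a),
\]
so $d_\beta\le d_\a$.

Let $j$ be the largest integer with $2^j\a\le1/\eta$. We apply Lemma~\ref{lem:pr} with the moduli $\beta=2^j\a,2^{j-1}\a,\ldots,\a$ in turn. In the first run, we take $z^\circ=\tilde z=w$ and $E=9$, so that $E/(\beta\eta)\le18$.

In each later run, we take $z^\circ=z_{2\beta}$ and let $\tilde z$ be the preceding output. For the modulus $\beta$, the point $z^\circ$ has a residual of norm $\beta d_{2\beta}$. We may therefore use the computable bound $E=\min\{9,\beta(\|\tilde z-w\|+\eta^3)\}$, for which $E/(\beta\eta)\le d_\a/\eta+1$. Summing over the $\cO(\ln(1/\eta))$ runs proves the claim.
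\end{proof}

We can now state the method. Let $\tilde x_{-1}=\tilde x_0=0$. For $0\le t<3KS$, put
\begin{equation}\label{eq:alg}
w_t=\Pi_X(2\tilde x_t-\tilde x_{t-1}),\qquad g_t=\mu_t\big(w_t+K(w_t-\tilde x_t)\big),\qquad\a_t=\mu_t(K+1).
\end{equation}
Let $\tilde x_{t+1}$ be the point given by Proposition~\ref{prop:correct} for $(w_t,g_t,\a_t)$, with the resolvents of $\bar F$ computed by Lemma~\ref{lem:sa}. The output is $\hat x=\Pi_X(\tilde x_{3KS})$.

As a safeguard, the method stops and outputs $0$ if it is about to exceed the projection budget $k$ stated below, or if some $z^i$ violates the first inequality in \eqref{eq:safe}. This test needs no further projection, because $\dist(J_1(s),X)=\omega\|c-\Pi_X(c)\|$.

\begin{theorem}[Upper bound on the number of projections]\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\rho>0$, and let $\e\in(0,1]$. Method \eqref{eq:alg} requests samples only in $X^\rho$ and attains $\EXP{\G(\hat x)}\le\e$ with at most
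\[
k=\cO\left(\Big(\frac1\e+\frac1{\e^{1/4}\rho^{3/4}}\Big)\ln^3\frac2{\min\{\rho,\e\}}\right)
\]
projections. Its number of samples is at most $1+\nu^2$ times a polynomial in $1/\min\{\rho,\e\}$, independently of $n$.
\end{theorem}
\begin{proof}
Suppose first that every call to Lemma~\ref{lem:sa} whose hypotheses hold meets its error bound. We show by induction that $\|\tilde x_t-x_t\|\le t\eta^3$, which is at most $\eta$.

Assume this up to index $t$. By Lemma~\ref{lem:outer}(a),
\[
\|w_t-\tilde x_t\|\le\|\tilde x_t-\tilde x_{t-1}\|+\dist(\tilde x_t,X)\le\frac4K+5\eta.
\]
Thus $\|g_t\|\le5+5K\eta\le8$. Also, $\eta\le\e/12\le\a_t\le2K\le1/\eta$, so Proposition~\ref{prop:correct} applies. With the data \eqref{eq:alg}, problem \eqref{eq:sub} is \eqref{eq:outer} with $\tilde x_t$ in place of $x_t$. Since resolvents are nonexpansive, its solution $z_t^\star$ satisfies $\|z_t^\star-x_{t+1}\|\le\|\tilde x_t-x_t\|$. As $\|\tilde x_{t+1}-z_t^\star\|\le\eta^3$, the induction is complete.

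Next we count the projections. The prediction error satisfies
\[
\|z_t^\star-w_t\|\le\eta+\dist(x_{t+1},X)+\|x_{t+1}-2\tilde x_t+\tilde x_{t-1}\|\le\|v_{t+1}-v_t\|+6\eta.
\]
Lemma~\ref{lem:outer}(b) and the geometric decay of $\mu_t$ across stages give
\[
\sum_t\frac{\|z_t^\star-w_t\|}\eta\le S\Big(\frac{12}{\eta\sqrt K}+18K\Big),\qquad
\sum_t\frac1{\sqrt{\a_t\eta}}=\cO\left(\sqrt{\frac K{\e\eta}}\right).
\]
The choice of $K$ in \eqref{eq:par2} balances these sums, and both are $\cO(S\e^{-1/4}\eta^{-3/4})$. By Proposition~\ref{prop:correct}, the total number of projections is $\cO(\e^{-1/4}\eta^{-3/4}\ln^3(1/\eta))$. We take this bound as the budget $k$, so the safeguard is not triggered. Moreover, $\|\hat x-x_{3KS}\|\le3\eta$, and Lemma~\ref{lem:outer}(c) gives $\G(\hat x)\le\e/4+3\eta\le\e/2$.

It remains to choose the sample sizes. A call with error bound $\delta=\eta^3/(4Q)$ uses $\lceil8(16+\nu^2)k/(\e\delta^2)\rceil$ samples. If its hypotheses hold, then by Markov's inequality it misses the bound with conditional probability at most $\e/(4k)$. There are at most $k$ calls, so our initial supposition fails with probability at most $\e/4$. Since $\G\le2$ on $X$, we obtain $\EXP{\G(\hat x)}\le\e$.

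On every run, $Q=\cO(\eta^{-2}\ln(1/\eta))$, which gives the polynomial bound on the number of samples. The safeguard keeps all sample points in $X^\rho$ even after a failed call.
\end{proof}

\begin{corollary}[Projection complexity]\label{cor:main}
For all $\rho\ge0$, $\nu\ge0$ and $0<\e\le c_2$, with $\psi$ as in \eqref{eq:psi} and $\psi(\e,0)=\e^{-2}$,
\[
\frac{c_3\,\psi(\e,\rho)}{\sqrt{\ln(1/\e)}}\le P(\e,\rho)\le c_4\,\psi(\e,\rho)\ln^3\frac1\e.
\]
\end{corollary}
\begin{proof}
Let $k=P(\e,\rho)$. For small $\e$, Theorem~\ref{thm:lower} gives $k\ge c_1/\e$. It also gives either $k\ge c_1^2/\e^2$ or $\rho^3k^4\ln^2(4k)\ge c_1/\e$. If the first alternative fails, then $\ln(4k)=\cO(\ln(1/\e))$. The lower bound follows in both cases.

For $\rho\ge\e^{7/3}$, the upper bound follows from Theorem~\ref{thm:upper}. For smaller $\rho$, we have $\psi=\e^{-2}$, and the classical projection method suffices. Let $x_0=0$ and $x_{t+1}=\Pi_X(x_t-\hat F_t/\sqrt k)$, where $\hat F_t$ averages $1+\lceil\nu^2k\rceil$ samples at $x_t$. For all $y\in X$,
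\[
\sum_{t<k}F(y)^T(x_t-y)\le\sum_{t<k}F(x_t)^T(x_t-y)\le\frac{\sqrt k}2+\sum_{t<k}\Big(\frac{\|\hat F_t\|^2}{2\sqrt k}+2\|\hat F_t-F(x_t)\|\Big).
\]
Hence the average of $x_0,\ldots,x_{k-1}$ has expected gap at most $4/\sqrt k$.
\end{proof}

\begin{remark}[Comparison with convex minimization]
Suppose that $F(x)\in\partial f(x)$ for a convex $1$-Lipschitz function $f$ on $\Real^n$, and let $0<\rho\le\e$. The argument of \cite[Sec.~3.1]{TJNO} applies with smoothing parameter $\rho$. The Moreau envelope of $f$ is then within $\rho/2$ of $f$ and has a $1/\rho$-Lipschitz gradient. The proximal point of any $x\in X$ lies within $\rho$ of $x$, so Lemma~\ref{lem:sa} computes this gradient to any accuracy without projections. The accelerated method of \cite{dA} evaluates gradients only in $X$ and uses two projections per step. After $k$ steps, its error is $\cO(1/(\rho k^2))$ plus a constant multiple of the largest gradient error. Since $\G(x)\le f(x)-\min_Xf$, it follows that $\cO((\rho\e)^{-1/2})$ projections suffice. By Corollary~\ref{cor:main}, for $\e^{7/3}\le\rho\le\e$, monotone problems need more than this by a factor $(\e/\rho)^{1/4}$, up to logarithms.
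\end{remark}

\section{Concluding Remarks}\label{sec:conc}
For bounded monotone stochastic VIs in high dimension, we found the number of projections needed when the mapping can be sampled within distance $\rho$ of the feasible set and the number of samples is dimension-free. Up to logarithmic factors, the rate $1/\sqrt k$ of smoothing extragradient schemes is optimal for $\rho\le k^{-7/6}$. The optimal rate is $\rho^{-3}k^{-4}$ for $k^{-7/6}\le\rho\le k^{-1}$, and it is $1/k$ for all larger $\rho$. Two questions remain open. One is the exact logarithmic factor. The other is whether the optimal number of projections can be attained together with the optimal number $\cO((1+\nu^2)/\e^2)$ of samples, which our method does not achieve.

\end{document}
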